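# A MARCHENKO–PASTUR EXPONENT FOR THE DENSITY GENERATOR OF A HIGH-DIMENSIONAL NORMAL SCALE MIXTURE

Claude

*Autonomous unpublished manuscript*

*Abstract.* Bhattacharyya and Bickel proposed adaptive estimation of the density generator of a normal scale mixture in high dimensions, when the precision matrix is sparse and well conditioned. We study how far such adaptation can go. The centre is known, the log scale has a bounded exponential moment, the condition number is at most $k$, the loss is $L^1$, and $n\lesssim p\le n^{2-\delta}$. Put $N=n/\sqrt p$. With known scatter the minimax risk is $N^{-1/2+o(1)}$. With unknown scatter, no sparsity and $p/n\to\gamma\in(0,\infty)$, it is $N^{-J/2+o(1)}$, where $J$ is the infimum of an explicit cubic functional of the Marchenko–Pastur law. We have $J<1$ for every $\gamma$ and every $k>1$, so the unknown scatter costs a power of the sample size. If the precision matrix has at most $s\le p^2$ nonzero off-diagonal entries, the known-scatter exponent is retained when $s\log p=o(np)$, while the risk is $N^{-2k/(k+1)^2+o(1)}$ when $s/(np)\to\infty$.

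*AMS 2000 subject classifications:* Primary 62G07, 62C20; secondary 62H12, 60B20.

*Keywords and phrases:* Elliptical density, Density generator, Adaptation, Minimax lower bound, Marchenko–Pastur law, Deconvolution.

## 1. Introduction.

An elliptical density is described by a centre, a scatter matrix and a univariate function, the density generator. If the first two are known, the generator can be estimated from the Mahalanobis distances. In fixed dimension, estimated distances serve the same purpose. Stute and Werner (1991) [17] and Liebscher (2005) [13] used kernel estimators, and Battey and Linton (2014) [2] used mixture sieves.

Bhattacharyya and Bickel [3] carried this programme to growing dimension. They consider *consistent* elliptical families, which are the normal scale mixtures [8], with a sparse precision matrix and bounded eigenvalues. Their Theorem 6(c) states a uniform rate $(\log n/n)^{1/3}$ for the generator. It assumes a pilot precision matrix that is consistent in Frobenius norm. Such a pilot is unavailable once $p$ is of order $n$, even for diagonal matrices. This leaves open whether the generator can still be estimated at the known-scatter rate, and how much sparsity that requires.

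Other work treats related problems. Xu and Samworth (2021) [21] bound the risk for log-concave generators. They handle unknown scatter through the sample covariance matrix, with $n$ much larger than $p$. Ke, Bose and Fan (2018) [10] show that, under a sparsity condition, radial moments can be estimated efficiently without the precision matrix; see also [22]. Feng and Zhuang (2026) [7] estimate the generator within a high-dimensional clustering procedure. We know of no published minimax rate for a consistent generator with unknown scatter and $p\gtrsim n$.

One might expect the scatter to be harmless, since the length of a high-dimensional observation nearly determines its latent scale [6]. However, the generator varies on the same small scale as the error in that approximation. The problem therefore becomes a partial Gaussian deconvolution. Such problems have polynomial rates whose exponents are ratios of variances; see Kim and Sen (2026) [11] and, for supersmooth deconvolution more generally, [4]. Our task is to identify the noise variance that no use of the sample can remove. It is given by an analogue of Voiculescu's free Fisher information [20], and is closely related to the shrinkage function of Ledoit and Péché (2011) [12].

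### 1.1. *Contributions and Outline of the Paper.*

Under the assumptions of Section 2, which include a known centre, we do the following.

1. In Section 3 we construct an estimator of the generator from a pilot matrix that need not be consistent. The pilot's quadratic loss determines the exponent of the resulting bound.
2. In Section 4 we construct pilots for the proportional and sparse cases.
3. In Section 5 we prove matching lower bounds for all estimators. The main step is a data-dependent rotation of the prior, which exposes independent Gaussian noise in the log radii.

The definitions and theorems come first, in Section 2.

## 2. Consistent Elliptical Distributions and Main Results.

DEFINITION 1. *A sample from a centred consistent elliptical distribution, with scatter $\Sigma=\Omega^{-1}$ and mixing law $G$, has the form*
$$X_i=e^{\theta_i/2}Z_i,\qquad Z_i\sim N_p(0,\Sigma),\quad \theta_i\sim G,\qquad i=1,\dots,n,$$
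*with all the $Z_i$ and $\theta_i$ independent. Its density is $(\det\Omega)^{1/2}g_G(x^T\Omega x)$, where*
$$g_G(y)=\int(2\pi e^\theta)^{-p/2}\exp(-ye^{-\theta}/2)\,dG(\theta).$$

We use the loss
$$L(\hat g,g)=\int_{\mathbb R^p}\big|\hat g(x^Tx)-g(x^Tx)\big|\,dx. \tag{2.1}$$
This differs from the uniform norm in [3], which says little for large $p$: the normal generator never exceeds $(2\pi)^{-p/2}$.

Let $q_G$ be the density of $\sqrt{p/2}\,\log(X_1^T\Omega X_1/p)$. By a change of variables, estimating $g_G$ under (2.1) is the same as estimating $q_G$ in $L^1(\mathbb R)$.

### 2.1. *Some Notations.*

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms of vectors, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of matrices. The $N(0,v)$ density is $\varphi_v$. Constants $C,c>0$ depend only on quantities held fixed as $n\to\infty$. A *word* in some matrices is a finite product of them. Put
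$$N=n/\sqrt p,\qquad \vartheta_i=\sqrt{p/2}\,\theta_i,\qquad U_i=\sqrt p\,X_i/|X_i|=\sqrt p\,Z_i/|Z_i|,$$
and let $\bar G$ be the law of $\vartheta_i$.

Suppose that $P$ has density $e^{-\Psi}$ on a convex set and $\nabla^2\Psi\succeq\lambda I$ with $\lambda>0$. The Poincaré and logarithmic Sobolev inequalities [1] state that
$$\operatorname{Var}_Pf\le\frac1\lambda\,\mathbb E_P|\nabla f|^2,\qquad \mathrm{KL}(P'\|P)\le\frac1{2\lambda}\,\mathbb E_{P'}\Big|\nabla\log\frac{dP'}{dP}\Big|^2. \tag{2.2}$$
The variable $\zeta_0=\sqrt{p/2}\log(\chi^2_p/p)$ has score $-\sqrt{p/2}(\chi_p^2/p-1)$, which is within $O(p^{-1/2})$ of $-\zeta_0$ in $L^2$. Since $q_G$ is the density of $\vartheta_1+\zeta_0$, (2.2) and Pinsker's inequality give
$$\|q_G-\bar G*\varphi_1\|_1\le Cp^{-1/2}. \tag{2.3}$$

### 2.2. *Main Results.*

Fix $a>0$, $M_0>1$, $k\ge1$ and $\delta\in(0,1)$. Our assumptions are the following.

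(A1) $\int e^{a|\theta|}\,dG(\theta)\le M_0$.

(A2) $\Omega$ has at most $s$ nonzero off-diagonal entries, where $0\le s\le p^2$.

(A3) $\operatorname{tr}\Sigma=p$ and $\lambda_{\max}(\Sigma)\le k\lambda_{\min}(\Sigma)$.

(A4) $\liminf p/n>0$ and $p\le n^{2-\delta}$.

Each multivariate $t$ law satisfies (A1) for suitable $a$ and $M_0$. Conditions (A2) and (A3) correspond to those of [3], with the trace fixing the scale. By (A4), $n^{\delta/2}\le N\le C\sqrt n$, so powers of $\log n$ are $N^{o(1)}$. Define
$$R_n(s,k)=\inf_{\hat g}\ \sup_{(G,\Sigma)\text{ satisfying (A1)–(A3)}}\mathbb E\,L(\hat g,g_G).$$
Taking $s=p^2$ imposes no sparsity. Taking $k=1$ makes the scatter known.

Let $\mathcal H_k$ be the compact set of probability measures with mean one that are supported in some interval $[\lambda,k\lambda]$. Suppose that $p/n\to\gamma\in(0,\infty)$ and that the spectral distribution of $\Sigma$ tends to $H\in\mathcal H_k$. Then the spectral distribution of the $n\times n$ matrix $(Z_i^TZ_j/n)$ tends to the Marchenko–Pastur law $\mu=\mu_{\gamma,H}$ [14, 16]. Its transform $m(z)=\int(x-z)^{-1}d\mu(x)$ satisfies
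$$z=-\frac1{m}+\gamma\int\frac{\lambda}{1+\lambda m}\,dH(\lambda),\qquad \operatorname{Im}z>0. \tag{2.4}$$
This law has compact support, mass $(1-\gamma)_+$ at zero, and a density $\mu'$ on $(0,\infty)$. Define
$$J(\gamma,H)=\frac1{3\gamma}\Big\{1-(1-\gamma)_+^3+4\pi^2\int_0^\infty x^2\mu'(x)^3\,dx\Big\},\qquad J_k(\gamma)=\inf_{H\in\mathcal H_k}J(\gamma,H). \tag{2.5}$$

THEOREM 2. *Let $p/n\to\gamma\in(0,\infty)$.*

(a) $R_n(p^2,k)=N^{-J_k(\gamma)/2+o(1)}$.

(b) *Suppose that the eigenvalues of $\Sigma$ are known, satisfy (A3), and have limiting distribution $H$. The minimax risk over all eigenvectors and all $G$ satisfying (A1) is $N^{-J(\gamma,H)/2+o(1)}$.*

PROPOSITION 3. *We have $J(\gamma,H)\le1$, with equality if and only if $H$ is a point mass. For $k>1$,*
$$\frac{4k}{(k+1)^2}\le J_k(\gamma)<1,\qquad \lim_{\gamma\to0}J_k(\gamma)=1,\qquad \lim_{\gamma\to\infty}J_k(\gamma)=\frac{4k}{(k+1)^2}.$$

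Thus adaptation fails by a power of $n$ at every positive aspect ratio and every $k>1$. It fails even when the spectrum is known. The last limit is the reciprocal of the Kantorovich constant.

The next theorem locates the necessary sparsity within a logarithmic factor.

THEOREM 4. *Assume (A4).*

(a) *If $s\log p=o(np)$, or if $k=1$, then $R_n(s,k)=N^{-1/2+o(1)}$.*

(b) *If $p/n\to\infty$ and $\liminf s/(np)>\gamma>0$, then $R_n(s,k)\ge N^{-J_k(\gamma)/2+o(1)}$.*

(c) *If $s/(np)\to\infty$, then $R_n(s,k)=N^{-2k/(k+1)^2+o(1)}$.*

For comparison, the usual sufficient condition for a Frobenius-consistent pilot is $(p+s)\log p=o(n)$. Part (a) relaxes this by a factor of $p$.

## 3. Inference I: Estimation of the Generator from a Pilot Matrix.

For a symmetric matrix $A$, put
$$\alpha(A)=\frac{\operatorname{tr}(A\Sigma)}p,\qquad \beta(A)=\frac{\operatorname{tr}[(A\Sigma)^2]}p,\qquad \mathcal J(A)=2\alpha-\beta=1-\frac{\operatorname{tr}[(A\Sigma-I)^2]}p.$$
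For $A\ne0$ we have $\mathcal J(A)\le\alpha^2/\beta\le1$. Divide the sample into three parts of sizes $n_0,n_1,n_1$, where $n_1=2\lfloor n/\log n\rfloor$.

LEMMA 5. *Assume (A1), (A3) and (A4), and fix $J_0>0$. Suppose that a fixed number of symmetric matrices $A_j$, computed from the first part, satisfy*
$$\mathbb P\Big[\max_j\|A_j\|\le C,\ \ \max_j\mathcal J(A_j)\ge J_0\Big]\ge1-C/n \tag{3.1}$$
*uniformly over a class of parameters. Then the minimax risk over that class is at most $N^{-J_0/2+o(1)}$.*

PROOF. Fix $J_1\in(0,J_0)$. Our estimate of $q_G$ will be a probability density, so its loss is at most 2. We may therefore discard events of probability $O(N^{-1/2})$. Condition on the first part and assume that the event in (3.1) holds.

(1) *Selection.* For each pilot $A$, use the second part to compute two averages. Let $\hat\alpha$ be the average of $U_i^TAU_i/p$, and let $\hat\beta$ be the average of $(U_i^TAU_{i'})^2/p$ over disjoint pairs.

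The variable $p/|Z_i|^2-1$ is $O(p^{-1/2})$ in each fixed $L^q$. Hence, with remainders in $L^2$,
$$\frac{U_i^TAU_i}p=\alpha+\frac{Z_i^T(A-\alpha I)Z_i}p+O(p^{-1}),\qquad \frac{(U_i^TAU_{i'})^2}p=\frac{(Z_i^TAZ_{i'})^2}p+O(p^{-1/2}).$$
The first Gaussian term has mean zero and variance $O(1/p)$. The second has mean $\beta$ and variance $O(1)$. So
$$\Delta=\sum_j\big(\sqrt p\,|\hat\alpha_j-\alpha_j|+|\hat\beta_j-\beta_j|\big)\quad\text{satisfies}\quad \mathbb E\Delta\le C(n_1^{-1/2}+p^{-1/2})\le CN^{-1/2}.$$
By Markov's inequality we may assume that $\Delta$ is below a small constant.

Select the pilot $A$ that maximizes $2\hat\alpha-\hat\beta$. Then $\mathcal J(A)\ge J_1$, so $\alpha\ge J_1/2$ and $\kappa=\beta/\alpha^2\in[1,1/J_1]$. Let $\hat\kappa$ be the point of this interval nearest to $\hat\beta/\hat\alpha^2$. Then $|\hat\kappa-\kappa|\le C\Delta$.

(2) *Log distances.* Condition also on the second part. In the third part compute
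$$Y_i=\sqrt{p/2}\,\log\Big|\frac{X_i^TAX_i}{p\hat\alpha}\Big|=\vartheta_i+e_i .$$
The error $e_i$ is independent of $\vartheta_i$. With $w_i=Z_i^TAZ_i/(p\alpha)-1$,
$$e_i=\sqrt{p/2}\,\log|1+w_i|+\sqrt{p/2}\,\log(\alpha/\hat\alpha).$$
The last term is $O(\Delta)$. Since $\mathbb Ew_i^2=O(1/p)$,
$$\mathbb E\min\big\{1,\sqrt p\,\big|\log|1+w_i|-w_i\big|\big\}\le Cp^{-1/2}.$$
Moreover, $\sqrt{p/2}\,w_i$ is a sum of $p$ independent centred variables with total variance $\kappa$ and third absolute moments $O(p^{-3/2})$. The Berry–Esseen bound in Wasserstein distance [5] places it within $Cp^{-1/2}$ of $N(0,\kappa)$. Thus $e_i$ can be coupled with $e'\sim N(0,\hat\kappa)$ so that
$$\mathbb E\min\{1,|e_i-e'|\}\le C(p^{-1/2}+\Delta). \tag{3.2}$$

(3) *Partial deconvolution.* Put $\omega_0^2=J_1\log N$. Let $\chi$ be a smooth even function with values in $[0,1]$ and $|\chi'|\le2$, equal to one for $|\omega|\le\omega_0$ and zero for $|\omega|\ge\omega_0+1$. Let $K$ have Fourier transform $\chi(\omega)e^{(\hat\kappa-1)\omega^2/2}$, and set
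$$\tilde q(y)=n_1^{-1}\sum_iK(y-Y_i).$$
The $L^1$ norm of a function is at most a constant times the sum of the $L^2$ norms of its Fourier transform and of that transform's derivative. Together with Plancherel's identity, this gives
$$\|K\|_1+\|K'\|_1+\|K\|_2\le N^{(1-J_1)/2+o(1)},\qquad \|K*\varphi_{\hat\kappa}-\varphi_1\|_1\le N^{-J_1/2+o(1)}.$$
A shift by $u$ changes $K$ in $L^1$ by at most $\min\{2\|K\|_1,|u|\,\|K'\|_1\}$. So (3.2) and (2.3) bound the conditional $L^1$ bias of $\tilde q$ by
$$N^{(1-J_1)/2+o(1)}(p^{-1/2}+\Delta)+N^{-J_1/2+o(1)}.$$
Its expectation is at most $N^{-J_1/2+o(1)}$.

By (A1), a deterministic interval of length $C\sqrt p\log n$ contains all but $O(1/n)$ of the mass of $q_G$. On this interval, Cauchy–Schwarz bounds the expected $L^1$ stochastic error by
$$C(\sqrt p\log n/n_1)^{1/2}\|K\|_2\le N^{-J_1/2+o(1)}.$$
Restrict $\tilde q$ to the interval, take its positive part and normalize. (If the positive part vanishes, use any density.) Normalization at most doubles the error. Letting $J_1\uparrow J_0$ completes the proof. □

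## 4. Inference II: Estimation of the Precision Matrix.

### 4.1. *Limiting Traces.*

In this subsection $p/n\to\gamma$, the spectrum of $\Sigma$ lies in $[1/k,k]$, and its distribution tends to $H\in\mathcal H_k$. Let $Z=(Z_1,\dots,Z_n)$ and
$$S=Z^TZ/n,\qquad T=Z^T\Omega Z/n.$$
The law of $(S,T)$ is invariant under simultaneous orthogonal conjugation.

We use two standard facts about Gaussian matrices. They follow from Gaussian concentration and Wick's formula [15, 19].

(F1) $\|Z\|/\sqrt n$ has bounded moments of every order, and is at most $C$ outside an event of probability $e^{-cn}$.

(F2) Let $P$ be a fixed word in $S,T$, or in $ZZ^T/n,\Sigma$. Then $n^{-1}\operatorname{tr}P$ is within $O(1/n)$ of its mean in each fixed $L^q$. Up to $o(1)$, this mean is a polynomial in $\gamma$ and the spectral moments of $\Sigma$. Both statements are uniform in $\Sigma$.

Write $\tau(P)=\lim n^{-1}\mathbb E\operatorname{tr}P$. Express $T$ in an eigenbasis of $S$, with eigenvalues $x_i$. By (F1) and (F2), the measures
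$$\mathbb E\,\frac1n\sum_iT_{ii}\,\delta_{x_i},\qquad \mathbb E\,\frac1n\sum_{i,j}T_{ij}^2\,\delta_{(x_i,x_j)}$$
converge to compactly supported measures. Since $0\preceq T\preceq kS$, the first limit is $t(x)\mu(dx)$ for a function with $0\le t(x)\le kx$. Call the second limit $\nu$.

LEMMA 6. *We have $\int t\,d\mu=\gamma$ and $\nu(\mathbb R^2)=\gamma^2+\gamma$. Furthermore,*

(a) $(y-x)\,\nu(dx,dy)=\{yt(x)-xt(y)\}\,\mu(dx)\mu(dy)$;

(b) $\nu\{x=y\}=\int t^2\,d\mu$;

(c) $\operatorname{Var}_\mu t=\gamma J(\gamma,H)$.

PROOF. For a word $P$ in $S,T$, Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}(Z^T\Omega ZP)=\sum_{i,j}\mathbb E\frac{\partial(ZP)_{ij}}{\partial Z_{ij}}=p\,\mathbb E\operatorname{tr}P+\sum_{P=P_1YP_2}\mathbb E\big[\operatorname{tr}(P_1Y)\operatorname{tr}P_2+\operatorname{tr}(P_1^TYP_2)\big].$$
The last sum runs over the occurrences of a letter $Y\in\{S,T\}$ in $P$. Dividing by $n^2$, we get
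$$\tau(TP)=\gamma\tau(P)+\sum_{P=P_1YP_2}\tau(P_1Y)\tau(P_2).$$
Let $\mu_j=\tau(S^j)$, $t_j=\tau(TS^j)$ and $\nu_{j,l}=\tau(TS^jTS^l)$. These are the moments of $\mu$, $t\mu$ and $\nu$. Taking $P=S^j$ and $P=S^jTS^l$ yields
$$t_j=\gamma\mu_j+\sum_{i=1}^j\mu_i\mu_{j-i},\qquad \nu_{j,l}=(\gamma+1)t_{j+l}+\sum_{i=1}^j\mu_it_{j+l-i}+\sum_{i=1}^l\mu_it_{j+l-i}. \tag{4.1}$$
This gives the two total masses. It also gives $\nu_{j,l+1}-\nu_{j+1,l}=t_j\mu_{l+1}-\mu_{j+1}t_l$, which proves (a).

Put $F(z)=\int x(z-x)^{-1}d\mu(x)=-1-zm(z)$. Summing (4.1) for large $|z|,|w|$ and continuing analytically, we obtain
$$\int\frac{xt(x)}{z-x}\,d\mu=(\gamma+1)F(z)+F(z)^2, \tag{4.2}$$
$$\int\frac{\nu(dx,dy)}{(z-x)(w-y)}=\{\gamma+1+F(z)+F(w)\}\int\frac{t(x)\,\mu(dx)}{(z-x)(w-x)}. \tag{4.3}$$
Equation (2.4) and its imaginary part show that
$$F=-\gamma\int\frac{\lambda m}{1+\lambda m}\,dH,\qquad \gamma\int\Big|\frac{\lambda m}{1+\lambda m}\Big|^2dH=1-\frac{|m|^2\operatorname{Im}z}{\operatorname{Im}m}\le1. \tag{4.4}$$
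Hence $|F|\le\sqrt\gamma$.

Let $\tilde t(x)=\gamma+1+2\operatorname{Re}F(x+i0)$, defined almost everywhere. We have $\operatorname{Im}F(x+i0)=-\pi x\mu'(x)$. Stieltjes inversion in (4.2) therefore gives $t=\tilde t$ for $\mu$-almost every $x>0$. This recovers the Ledoit–Péché formula [12] for $t(x)/x$. Since $t(x)\le kx$, the measure $t\mu$ is absolutely continuous.

In (4.3) take $z=u+i\eta$ and $w=\bar z$, multiply by $\eta/\pi$, and integrate over $u$. With $\mathsf P_\eta$ denoting Poisson convolution, the result is
$$\int\frac{2i\eta}{y-x+2i\eta}\,\nu(dx,dy)=\int(\mathsf P_\eta\tilde t)(u)\,\mathsf P_\eta(t\mu)(u)\,du.$$
As $\eta\downarrow0$, the left side tends to $\nu\{x=y\}$. On the right, the first factor converges boundedly almost everywhere and the second converges in $L^1$. This proves (b).

Finally, consider $(\gamma+1+2F)^3-(\gamma+1)^3$. It is bounded, analytic off the support of $\mu$, symmetric under conjugation, and zero at infinity. Cauchy's formula gives
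$$(\gamma+1+2F(z))^3-(\gamma+1)^3=\int_0^\infty\frac{6\tilde t(x)^2x\mu'(x)-8\pi^2x^3\mu'(x)^3}{z-x}\,dx.$$
Let $z\uparrow0$ along the negative axis, so that $F(z)\to-\min(1,\gamma)$. Monotone convergence, applied to each term, yields
$$6\int t^2d\mu-8\pi^2\int x^2\mu'(x)^3dx=(\gamma+1)^3-|\gamma-1|^3.$$
Solving for $\int t^2d\mu-\gamma^2$ proves (c). □

PROOF OF PROPOSITION 3. Put $h_2=\int\lambda^2dH$. Then $\mu_1=\gamma$, $\operatorname{Var}_\mu x=\gamma h_2$ and $t_1=\gamma(\gamma+1)$. By Lemma 6,
$$1-J(\gamma,H)=\gamma^{-1}\nu\{x\ne y\},\qquad \int(x-y)^2d\nu=2(\mu_2t_0-\mu_1t_1)=2\gamma^2(h_2-1).$$
This proves the first assertion.

Since $\operatorname{Cov}_\mu(x,t)=\gamma$, Cauchy–Schwarz gives $J(\gamma,H)\ge1/h_2$. If $H$ is supported in $[\lambda_0,k\lambda_0]$, then
$$h_2\le(k+1)\lambda_0-k\lambda_0^2\le\frac{(k+1)^2}{4k}. \tag{4.5}$$
Equality holds for the mean-one law on the two points $(k+1)/(2k)$ and $(k+1)/2$. Also, (2.5) gives $J(\gamma,H)\ge1-\gamma$.

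It remains to show that $J(\gamma,H)\to1/h_2$ as $\gamma\to\infty$. By (4.4), $m=O(\gamma^{-1/2})$. At $\mu$-almost every $x$, the boundary value of $m$ has positive imaginary part. Equality then holds in (4.4), so $\gamma h_2|m|^2=1+O(\gamma^{-1/2})$ and $1/m=\gamma h_2\bar m+O(1)$. Expanding (2.4) and (4.4) gives, uniformly in such $x$,
$$x=\gamma-2\gamma h_2\operatorname{Re}m+O(1),\qquad t(x)=\gamma-2\gamma\operatorname{Re}m+O(1).$$
Thus $t(x)=\gamma+(x-\gamma)/h_2+O(1)$, and $\gamma^{-1}\operatorname{Var}_\mu t\to1/h_2$. □

### 4.2. *Proportional Case.*

Our pilots are functions of $\hat W=n_0^{-1}\sum_{i\le n_0}U_iU_i^T$, whose law does not depend on $G$. Let $W=n_0^{-1}\sum_{i\le n_0}Z_iZ_i^T$. Concentration of the $|Z_i|^2$ gives, with probability $1-O(1/n)$,
$$(1-o(1))W\preceq\hat W\preceq(1+o(1))W. \tag{4.6}$$

LEMMA 7. *Let $p/n\to\gamma\in(0,\infty)$, let $\mathcal H\subset\mathcal H_k$ be closed, and let $0<J_0<\inf_{H\in\mathcal H}J(\gamma,H)$. There are finitely many polynomials $h^{(j)}$ such that $A_j=h^{(j)}(\hat W)$ satisfy (3.1), uniformly over those $\Sigma$ in (A3) whose spectral distributions lie in some neighbourhood of $\mathcal H$.*

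PROOF. Fix $H$ and a polynomial $f$, and work in the setting of Section 4.1. Let $W_-=n^{-1}\sum_{i\ge2}Z_iZ_i^T$. For $j\ge1$,
$$(S^j)_{11}=n^{-1}Z_1^T(W_-+Z_1Z_1^T/n)^{j-1}Z_1.$$
Hence $f(S)_{11}$ is a polynomial in finitely many of the forms $Z_1^TW_-^jZ_1/n$. In each fixed $L^q$, such a form is within $O(n^{-1/2})$ of its conditional mean given $W_-$. By (F2), that mean is within $O(1/n)$ of a convergent deterministic sequence. Taylor expansion therefore gives a polynomial $h$, depending only on $f,\gamma,H$, and constants $c_n$ such that
$$f(S)_{11}=c_n+n^{-1}\big\{Z_1^Th(W_-)Z_1-\operatorname{tr}(h(W_-)\Sigma)\big\}+o(n^{-1/2})\quad\text{in }L^2.$$
Since $T_{11}=Z_1^T\Omega Z_1/n$, it follows that
$$n\operatorname{Var}f(S)_{11}=2\gamma\,\mathbb E\beta(h(W_-))+o(1),\qquad n\operatorname{Cov}(f(S)_{11},T_{11})=2\gamma\,\mathbb E\alpha(h(W_-))+o(1).$$

By conjugation invariance, we may replace the first coordinate vector by an independent uniform unit vector. The fourth moments of that vector, together with (F2), show that the two left sides tend to $2\operatorname{Var}_\mu f$ and $2\operatorname{Cov}_\mu(f,t)$. By Lemma 6(c),
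$$\mathbb E\mathcal J(h(W_-))\to J(\gamma,H)-\gamma^{-1}\operatorname{Var}_\mu(f-t).$$
Polynomials are dense in $L^2(\mu)$. So for each $H\in\mathcal H$ some $h$ makes this limit exceed $J_0+\epsilon$, where $\epsilon>0$ does not depend on $H$.

For fixed $h$, (F2) shows that the limit is continuous in $H$ and is unchanged if $W$ replaces $W_-$. By compactness, finitely many polynomials suffice on a neighbourhood of $\mathcal H$. Now (3.1) follows from (F1), (F2), Chebyshev's inequality and (4.6). □

### 4.3. *Sparse Case.*

LEMMA 8. *Assume (A2)–(A4) and $s\log p=o(np)$. There is a pilot satisfying (3.1) for every fixed $J_0<1$.*

PROOF. Choose integers $d\to\infty$ with $s=o(pd)$ and $d\log p=o(n)$. Gaussian covariance concentration [19], a union bound over supports, and (4.6) give
$$\sup_{v\in\mathcal V}|v^T(\hat W-\Sigma)v|=o(1)$$
with probability $1-O(1/n)$. Here $\mathcal V$ consists of the vectors with $|v|\le k$ and at most $d$ nonzero entries.

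Estimate the $j$th column $\Omega_j$ by a minimizer of $\frac12v^T\hat Wv-v_j$ over $\mathcal V$. The population criterion equals $\frac12(v-\Omega_j)^T\Sigma(v-\Omega_j)$ plus a constant. The error is therefore $o(1)$, uniformly over the columns in $\mathcal V$. There are at most $s/d=o(p)$ other columns, and each has error at most $2k$.

Project the resulting matrix, in Frobenius norm, onto the symmetric matrices with spectrum in $[1/k,k]$. The projection $A$ satisfies $\|A-\Omega\|_F^2=o(p)$. Hence $1-\mathcal J(A)\le k^2\|A-\Omega\|_F^2/p=o(1)$. □

## 5. Inference III: Lower Bounds and Combined Theory.

We assume (A4) throughout this section. Fix $\gamma\in(0,\infty)$ and $H\in\mathcal H_k$. Suppose that the coordinates are divided into $B$ blocks of sizes $p_b$, with $\max_b|p_b/n-\gamma|\to0$. Thus $nB/p\to1/\gamma$ and $B=O(n)$.

Let $\Lambda$ be a diagonal matrix satisfying (A3), whose spectral distribution within each block tends to $H$, uniformly over blocks. Such a matrix is obtained by taking quantiles of $H$ and rescaling them all by a common factor. Our prior is
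$$\Sigma=O\Lambda O^T,\qquad O\text{ block diagonal, with independent Haar orthogonal blocks}. \tag{5.1}$$

### 5.1. *Gaussian Noise in the Log Radii.*

For $r\le n$, define
$$\zeta_i=\sqrt{p/2}\,\log(|Z_i|^2/p)\quad(i\le r),\qquad U=(U_1,\dots,U_r,Z_{r+1},\dots,Z_n).$$
So $U$ records the Gaussian sample except for the first $r$ lengths.

LEMMA 9. *Fix $J'>J(\gamma,H)$. Under (5.1), uniformly in $r\le n^{2/3}$, the law of $(U,\zeta)$ is within $o(1)$ in total variation of the law of a pair $(U,\zeta'+\varepsilon)$, where $\varepsilon\sim N(0,I_r/J')$ is independent of $(U,\zeta')$.*

The law of $\zeta$ given $U$ involves an integral over the orthogonal group. Conditioning on $O$ would remove that integral, but would also remove the extra noise we need. We condition instead on a rotation of $O$ that depends on $\zeta$.

PROOF. (1) *Change of variables.* Fix a polynomial $\psi(x,y)=\sum\psi_{jl}x^jy^l$ with $\psi(y,x)=-\psi(x,y)$. Let $U^{(b)}$ consist of the rows of $U$ in block $b$, and put
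$$D=(2p)^{-1/2}\operatorname{diag}(\zeta_1,\dots,\zeta_r,0,\dots,0),\qquad S_b'=U^{(b)T}U^{(b)}/n,$$
$$\Xi_b=\sum_{j,l}\psi_{jl}(S_b')^jD(S_b')^l,\qquad K=\bigoplus_bU^{(b)}\Xi_bU^{(b)T}/n.$$
Then $Z=Ue^D$, and $K$ is antisymmetric. Set $O'=e^{-K}O$ and $\Omega'=O'\Lambda^{-1}O'^T$.

In polar coordinates, the joint density of $(O,U,\zeta)$ is proportional to
$$\exp\{p\operatorname{tr}D-\tfrac12\operatorname{tr}(\Omega Ue^{2D}U^T)\}.$$
For fixed $(U,\zeta)$, the map $O\mapsto O'$ preserves Haar measure. Also $\Omega=e^K\Omega'e^{-K}$, and block $b$ of $e^{-K}U$ equals $U^{(b)}\exp(-\Xi_bS_b')$. So the conditional density of $\zeta$ given $(O',U)$ is proportional to $e^{-\Psi}$, where
$$\Psi(\zeta)=\frac n2\sum_b\operatorname{tr}(V_b^TT_b'V_b)-p\operatorname{tr}D,\qquad V_b=e^{-\Xi_bS_b'}e^D,\qquad T_b'=U^{(b)T}\Omega_b'U^{(b)}/n. \tag{5.2}$$
The matrices $S_b',T_b'$ are fixed by the conditioning, while $D$ and $\Xi_b$ are linear in the argument $\zeta$.

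(2) *Variation of the Hessian.* Let $Q=[-\log n,\log n]^r$ and $\Gamma=\nabla^2\Psi(0)$. With probability tending to one, the realized $\zeta$ lies in $Q/2$ and all the $\|S_b'\|$ and $\|T_b'\|$ are at most $C$.

Differentiate the exponentials in (5.2) by Duhamel's formula. On $Q$, a third derivative of $\operatorname{tr}(V_b^TT_b'V_b)$ in directions $u,w,w$ is a bounded combination of averages of traces of products. Each product contains the three corresponding diagonal matrices, and its other factors have bounded operator norm. By Hölder's inequality for traces, the derivative is at most $Cp^{-3/2}|u|_\infty|w|^2$ in absolute value. Since $nB=O(p)$, we obtain, for all $\zeta\in Q$,
$$\|\nabla^2\Psi(\zeta)-\Gamma\|\le\frac{C\log n}{\sqrt p},\qquad \|\nabla^2\Psi(\zeta)-\Gamma\|_F^2\le\frac{Cr\log^2n}{p}=o(1). \tag{5.3}$$

(3) *Value of the Hessian.* Drop the subscripts and primes for a moment. The quadratic part of $\operatorname{tr}(V^TTV)$ is
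$$\operatorname{tr}\big[T(D-\Xi S)(D-\Xi S)^T\big]+\operatorname{tr}\big[T(D^2-2\Xi SD+\Xi S\Xi S)\big]. \tag{5.4}$$
This is a fixed linear combination of terms $\operatorname{tr}(DP_1DP_2)$, with $P_1=S^j$ and $P_2=S^lTS^{l'}$.

Let $S_b,T_b$ be the matrices of Section 4.1 formed from block $b$ of $Z$. On the event in step (2), the realized $D$ and $K$ have norm $O(\log n/\sqrt p)$. So $S_b',T_b'$ differ from $S_b,T_b$ by the same order. Replacing them changes each term by $o(1)\operatorname{tr}D^2$, uniformly over all diagonal arguments $D$.

For each of the finitely many words $P$ involved, conjugation invariance and concentration on the orthogonal group give
$$\max_{i,j}\big|P_{ij}-\delta_{ij}\,n^{-1}\operatorname{tr}P\big|\le n^{-1/2}\log n$$
in every block, with probability tending to one. By (F2), Chebyshev's inequality and $B=O(n)$, we also have $n^{-1}\operatorname{tr}P=\tau(P)+o(1)$ in every block, with probability tending to one. Consequently
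$$\operatorname{tr}(DP_1DP_2)=\sum_{i,j\le r}D_{ii}D_{jj}(P_1)_{ij}(P_2)_{ji}=\{\tau(P_1)\tau(P_2)+o(1)\}\operatorname{tr}D^2,$$
because the terms with $i\ne j$ contribute at most $rn^{-1}\log^2n\,\operatorname{tr}D^2$.

Apply this to (5.4). The coefficient of $\operatorname{tr}D^2$ tends to
$$\iint t(x)\big\{(1-y\psi)^2+1-2y\psi-xy\psi^2\big\}\,d\mu(x)d\mu(y),\qquad\psi=\psi(x,y).$$
Since $\operatorname{tr}D^2=|\zeta|^2/(2p)$, we conclude that $\|\Gamma-J_\psi I_r\|\to0$ in probability, where
$$J_\psi=\frac1{2\gamma}\iint t(x)\{2-4y\psi+y(y-x)\psi^2\}\,d\mu(x)d\mu(y).$$
Symmetrizing in $x,y$ and using Lemma 6(a), we get
$$J_\psi=\frac1\gamma\Big[\int\big\{1-\tfrac12(y-x)\psi\big\}^2d\nu-\gamma^2\Big].$$

The integrand equals one on the diagonal. So Lemma 6(b) and (c) give $J_\psi\ge J(\gamma,H)>0$. Conversely, choose $\psi$ so that
$$1-\tfrac12(y-x)\psi=\{1-(y-x)^2/R^2\}^j,$$
where $R>|y-x|$ on the support of $\nu$. As $j\to\infty$, dominated convergence gives $J_\psi\to J(\gamma,H)$. From now on fix $\psi$ with $J_\psi<J'$.

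(4) *Normal approximation.* We bound the error through (2.2), an approach used for Laplace approximations in [9]. Let $\mathcal P$ be the conditional law of $\zeta$ given $(O',U)$, and let a subscript $Q$ denote conditioning on $Q$. On an $(O',U)$-measurable event of probability tending to one, (5.3) holds, $\|\Gamma-J_\psi I\|=o(1)$, and $\mathcal P(Q/2)=1-o(1)$. Work on this event.

Put $\Psi_0(\zeta)=\Psi(\zeta)-\frac12\zeta^T\Gamma\zeta$ and $\bar w=\mathbb E_{\mathcal P_Q}\nabla\Psi_0$. Let $\mathcal N$ be the normal law with density proportional to $\exp(-\frac12\zeta^T\Gamma\zeta-\bar w^T\zeta)$. Both $\mathcal P_Q$ and $\mathcal N_Q$ satisfy (2.2) with $\lambda=J_\psi/2$. Hence
$$\mathrm{KL}(\mathcal P_Q\|\mathcal N_Q)\le C\,\mathbb E_{\mathcal P_Q}|\nabla\Psi_0-\bar w|^2\le C\,\mathbb E_{\mathcal P_Q}\|\nabla^2\Psi_0\|_F^2=o(1).$$
In particular, $\mathcal N(Q)\le2\mathcal N(Q/2)$ for large $n$.

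Write $\mathcal N(Q/2)=\Phi(z)$, where $\Phi$ is the standard normal distribution function. The cube $Q$ contains the Euclidean $\frac12\log n$-neighbourhood of $Q/2$. Gaussian isoperimetry [1] therefore gives
$$\Phi(z+c\log n)\le\mathcal N(Q)\le2\Phi(z).$$
The ratio $\Phi(z+c\log n)/\Phi(z)$ decreases in $z$ and, for large $n$, exceeds 2 at $z=-1$. Thus $z>-1$, and $\mathcal N(Q)\to1$. Pinsker's inequality now gives $\mathrm{TV}(\mathcal P,\mathcal N)=o(1)$.

For large $n$ we have $\Gamma^{-1}\succeq I_r/J'$. So $\mathcal N$ is the convolution of $N(0,I_r/J')$ with a normal law depending on $(O',U)$. Draw $\zeta'$ from that law, and set $\zeta'=0$ off the good event. Averaging over $(O',U)$ proves the lemma. □

### 5.2. *Oscillating Mixing Laws.*

LEMMA 10. *The minimax risk over $G$ satisfying (A1) and $\Sigma$ in the support of (5.1) is at least $N^{-J(\gamma,H)/2+o(1)}$.*

PROOF. Fix $J'\in(J(\gamma,H),2)$. Every law of $\theta$ supported in $\{|\theta|\le a^{-1}\log M_0\}$ satisfies (A1). In the corresponding range of $\vartheta$, place $M\asymp\sqrt p/\log n$ disjoint cells of length $2\log n$, with centres $y_j$. Put $r_0=10n/M$. Then $r_0=N^{1+o(1)}$, and $r_0\le n^{2/3}$ for large $n$.

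Let $v_0=\sqrt{\log n}$ and $f_\pm(y)=\varphi_{v_0}(y)(1\pm\sin\omega y)$. A direct calculation gives
$$(f_\pm*\varphi_v)(y)=\varphi_{v_0+v}(y)\Big\{1\pm\eta_v\sin\frac{\omega v_0y}{v_0+v}\Big\},\qquad \eta_v=\exp\Big\{-\frac{\omega^2vv_0}{2(v_0+v)}\Big\}. \tag{5.5}$$
Choose $\omega>0$ so that $r_0\eta_{1/J'}^2=1/100$. Since $v_0\to\infty$,
$$\eta_1=N^{-J'/2+o(1)}.$$

For $\sigma\in\{+,-\}^M$, define $G_\sigma$ as follows. Choose a cell $j$ uniformly, and draw $\vartheta-y_j$ from $f_{\sigma_j}$ conditioned on $[-\log n,\log n]$. The mass removed by this conditioning is smaller than every power of $n$.

Let $\mathbb P_\sigma$ be the law of the sample, averaged over (5.1). Suppose that $\sigma$ and $\sigma'$ differ only at $j$. Reveal the cell labels of all observations, and the scales of those outside cell $j$. This information has the same law under both hypotheses. With probability at least $9/10$, cell $j$ contains $r\le r_0$ observations. After relabelling, they are
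$$X_i=\exp\{(\vartheta_i+\zeta_i)/\sqrt{2p}\}\,U_i,\qquad i\le r.$$
So the sample is a function of $(U,\vartheta+\zeta)$ and the revealed information, with $\vartheta$ independent of $(U,\zeta)$.

By Lemma 9, up to $o(1)$ in total variation, the sample can be generated from $\vartheta+\varepsilon$ by a randomization common to both hypotheses. By (5.5), the $\chi^2$ divergence between $f_+*\varphi_{1/J'}$ and $f_-*\varphi_{1/J'}$ is at most $8\eta_{1/J'}^2$. Tensorization and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma'})\le\tfrac1{10}+2\sqrt{r_0}\,\eta_{1/J'}+o(1)\le\tfrac12. \tag{5.6}$$

Let $\tilde q_\sigma$ equal $M^{-1}(f_{\sigma_j}*\varphi_1)(\cdot-y_j)$ on cell $j$ and vanish outside the cells. By (2.3), $\|q_{G_\sigma}-\tilde q_\sigma\|_1\le Cp^{-1/2}$. By (5.5), the two possible restrictions of $\tilde q_\sigma$ to a cell are at $L^1$ distance at least $c\eta_1/M$. Apply the two-point bound in each cell using (5.6), and sum over cells, as in Assouad's lemma [18]. Every estimator $\hat q$ satisfies
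$$2^{-M}\sum_\sigma\mathbb E_\sigma\|\hat q-q_{G_\sigma}\|_1\ge c\eta_1-Cp^{-1/2}.$$
Since $p^{-1/2}\le C/N$ and $J'<2$, the right side is $N^{-J'/2+o(1)}$. Let $J'\downarrow J(\gamma,H)$. □

### 5.3. *Theory.*

#### 5.3.1. *Proof of Theorem 2.*

The upper bounds follow from Lemmas 5 and 7, with $\mathcal H=\mathcal H_k$ for (a) and $\mathcal H=\{H\}$ for (b). Lemma 10 with $B=1$ gives the lower bound in (b). Taking the infimum over $H$ gives the lower bound in (a). □

#### 5.3.2. *Proof of Theorem 4.*

(a) The upper bound follows from Lemmas 5 and 8. When $k=1$, use $A=I$ instead. For the lower bound, pass to a subsequence along which $p/n$ converges in $(0,\infty]$. Apply Lemma 10 with $\Lambda=I$, using one block if the limit is finite and blocks of size $(1+o(1))n$ otherwise. Here $J(\gamma,H)=1$ by Proposition 3.

(b) Use $B=\lceil p/(\gamma n)\rceil$ blocks whose sizes differ by at most one. Every precision matrix under (5.1) has at most $(\gamma+o(1))np$ nonzero entries, so it satisfies (A2) for large $n$. Apply Lemma 10 and take the infimum over $H$.

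(c) Since $s\le p^2$, we have $p/n\to\infty$. So (b) applies for every fixed $\gamma$, and Proposition 3 gives the lower bound as $\gamma\to\infty$. For the upper bound take $A=J_0I$ with $J_0=4k/(k+1)^2$. By (4.5),
$$\mathcal J(A)=2J_0-J_0^2\operatorname{tr}(\Sigma^2)/p\ge J_0,$$
and Lemma 5 applies. □

## 6. Conclusion.

In the consistent elliptical model of [3], under (A1)–(A4), the generator can be estimated with the known-scatter exponent far beyond the range where a Frobenius-consistent pilot exists. It suffices that $s\log p=o(np)$. For dense precision matrices with $k>1$, the exponent is strictly smaller. It is governed by the Marchenko–Pastur functional (2.5) when $p/n$ has a finite positive limit, and by the Kantorovich constant when $p/n\to\infty$.

The theorems determine exponents and leave a factor $N^{o(1)}$ unresolved. They do not in general determine the exponent for sparse classes in the window $np/\log p\lesssim s\lesssim np$. The lower bounds remain valid when the centre is unknown, but the upper bounds have been proved only for a known centre. The sparse pilot uses a search over supports, and we make no claim about its computational efficiency.

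## References.

[1] Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

[2] Battey, H. and Linton, O. (2014). Nonparametric estimation of multivariate elliptic densities via finite mixture sieves. *J. Multivariate Anal.* **123** 43–67.

[3] Bhattacharyya, S. and Bickel, P. J. Adaptive estimation in elliptical distributions with extensions to high dimensions. Manuscript, University of California, Berkeley.

[4] Butucea, C. and Tsybakov, A. B. (2004). Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471.

[5] Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.

[6] El Karoui, N. (2009). Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.* **19** 2362–2405.

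[7] Feng, L. and Zhuang, D. (2026). Semiparametric elliptical mixture clustering for high-dimensional data. arXiv:2605.08995.

[8] Kano, Y. (1994). Consistency property of elliptical probability density functions. *J. Multivariate Anal.* **51** 139–147.

[9] Kasprzak, M. J., Giordano, R. and Broderick, T. (2022). How good is your Laplace approximation of the Bayesian posterior? Finite-sample computable error bounds for a variety of useful divergences. Preprint.

[10] Ke, Z. T., Bose, K. and Fan, J. (2018). Higher moment estimation for elliptically-distributed data: is it necessary to use a sledgehammer to crack an egg? arXiv:1812.05697.

[11] Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

[12] Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* **151** 233–264.

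[13] Liebscher, E. (2005). A semiparametric density estimator based on elliptical distributions. *J. Multivariate Anal.* **92** 205–225.

[14] Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* **1** 457–483.

[15] Mingo, J. A. and Speicher, R. (2017). *Free Probability and Random Matrices*. Springer.

[16] Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* **55** 331–339.

[17] Stute, W. and Werner, U. (1991). Nonparametric estimation of elliptically contoured densities. In *Nonparametric Functional Estimation and Related Topics* 173–190. Springer.

[18] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[19] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

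[20] Voiculescu, D. (1993). The analogues of entropy and of Fisher's information measure in free probability theory, I. *Comm. Math. Phys.* **155** 71–92.

[21] Xu, M. and Samworth, R. J. (2021). High-dimensional nonparametric density estimation via symmetry and shape constraints. *Ann. Statist.* **49**. arXiv:1903.06092.

[22] Zhou, B., Xu, P. and Wang, C. (2024). Statistical inference on kurtosis of elliptical distributions. arXiv:2408.12131.
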